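# A Short Proof of the Finite Sample Bounds for Mean-Volatility Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-volatility objective trades the expected return of a policy against the variance of its per-step reward. Eldowa, Bisi and Restelli (2022) proved that a mini-batch actor-critic algorithm reaches an $\epsilon$-accurate stationary point of this objective, up to the critic's approximation error, with $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ samples. Their proof relies on the Lipschitz continuity of the gradient, on fourth moments of the return estimate, and on several imported risk-neutral results. We give an elementary, self-contained proof that needs none of these. The main point is that gradient ascent requires only a quadratic lower bound on the objective, and this follows from $e^x\ge 1+x$ and the fact that the mean minimizes the expected squared deviation. We recover both the critic's and the actor's bound for the same algorithm, with no added assumption and no larger constant.

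## 1 INTRODUCTION

In many applications of reinforcement learning, the fluctuations of the reward matter as much as its mean. The mean-volatility objective (Bisi et al., 2020) accounts for them by penalizing the variance of the per-step reward. It can be written as the expected return of a transformed reward. However, the transformation involves the expected return of the current policy, which has to be estimated and changes at every update.

Eldowa et al. (2022), henceforth EBR, showed that this does not worsen the order of the sample complexity of mini-batch actor-critic. Their proof uses eight lemmas and four propositions. It also imports from Xu et al. (2020) two perturbation lemmas, a convergence theorem for temporal difference (TD) learning, and two estimates of the gradient error. Much of this work tracks how the state distribution, the expected return, the action-value function and finally the gradient vary with the policy. Does the theorem depend on these estimates? We show that it does not. The terms they control can only help an ascent step, so they can be discarded.

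The proof makes three simplifications.

(i) We replace the whole smoothness analysis by a one-sided inequality (Lemma 3). It needs no perturbation bound for state distributions or value functions, and it allows an actor step-size that does not depend on mixing.

(ii) We treat the error in the estimated return as a uniform error in the reward. A second moment then suffices, and the separate analysis of the squared estimate disappears.

(iii) We analyze the critic by a scalar recursion for its root mean square error. One bound on Markov averages (Lemma 1) serves both the critic and the actor.

The complete proof is in Appendix A and invokes no result from the reinforcement learning literature. Appendix B covers the factored variant of the critic.

## 2 RELATED WORKS

The algorithm and the theorems are those of EBR, who built on the risk-neutral analysis of Xu et al. (2020). We are not aware of a later proof. From these two papers we keep the comparison of TD fixed points after conditioning on the estimated return, and the splitting of the gradient error into three parts. Our Lemma 1 and Proposition 1 are versions of Lemma 2 and Theorem 4 of Xu et al., proved here in full. Lemma 2 is a variant of computations in Tsitsiklis and Van Roy (1997) and Bhandari et al. (2018). The final telescoping is standard in nonconvex optimization (Ghadimi and Lan, 2013).

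Both ingredients of Lemma 3 are known. Bounding a likelihood ratio below by one plus its logarithm underlies expectation-maximization methods for policy search (Dayan and Hinton, 1997; Kober and Peters, 2009). It appears as Lemma 1 of Le Roux (2016), and Ghosh et al. (2020) and Vaswani et al. (2022) use such lower bounds on the return to obtain monotone policy improvement. Writing a variance as an optimum over an auxiliary scalar is the basis of the algorithms of Xie et al. (2018) and Zhang et al. (2021). The resulting nonnegative square also appears in the performance difference lemma of Bisi et al. (2020), to whom the mean-volatility gradient formula is due. These works use the two ideas to design algorithms. We combine them to remove the smoothness analysis of an existing one.

Mitra (2024) gives a simple analysis of single-sample TD learning, without an actor. Sangadi et al. (2025) give finite sample bounds for an actor-critic that penalizes the variance of the return. Neither covers the algorithm considered here.

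## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

Let $\langle\mathcal S,\mathcal A,P,R,\gamma,\mu_0\rangle$ be a Markov decision process with measurable state and action spaces, $|R|\le R_{\max}$ and $\gamma\in(0,1)$. Policies have positive densities $\pi_\theta(a|s)$, differentiable in $\theta\in\mathbb R^{d_\theta}$, with score $\psi_\theta=\nabla_\theta\log\pi_\theta$. Unmarked norms are Euclidean for vectors and spectral for matrices.

Write $\mathbb E_\theta$ for the expectation along a trajectory of $\pi_\theta$ started from $\mu_0$. Let $N$ be an independent time with $\mathbb P(N=n)=(1-\gamma)\gamma^n$ for $n\ge0$. The law of $s_N$ is the discounted state distribution $d_\theta$. For bounded $f$, put
$$F_\theta(f):=\mathbb E_\theta[f(s_N,a_N)],\qquad J_\theta:=F_\theta(R).$$
Fix $\lambda\ge0$. The transformed reward with center $y$ and the mean-volatility objective are
$$r_y:=R-\lambda(R-y)^2,\qquad \eta(\theta):=F_\theta(r_{J_\theta}).$$
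The bias-variance decomposition gives, for every $y$,
$$\eta(\theta)=F_\theta(r_y)+\lambda(J_\theta-y)^2. \tag{1}$$
Since $r_y-r_{y'}=\lambda(y-y')(2R-y-y')$, we have for $|y|,|y'|\le R_{\max}$
$$\|r_y-r_{y'}\|_\infty\le4\lambda R_{\max}|y-y'|,\qquad \|r_y\|_\infty\le R_\lambda:=R_{\max}+4\lambda R_{\max}^2. \tag{2}$$
The transformed value function $V^\lambda_\theta(s)$ is the expectation of $\sum_{n\ge0}\gamma^nr_{J_\theta}(s_n,a_n)$ under $\pi_\theta$, starting from $s$.

A *transition* from $s$ is a triple $z=(s,a,s')$ with $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. We write $\mathbb E_\nu$ for the expectation over a transition with $s\sim\nu$. In the *plain chain*, the next transition starts from $s'$. In the *restart chain*, it starts from $s'$ with probability $\gamma$, and from a fresh draw of $\mu_0$ otherwise. The restart chain has stationary law $d_\theta$, because for bounded $u$
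$$\mathbb E_{d_\theta}[u(s)]=\gamma\,\mathbb E_{d_\theta}[u(s')]+(1-\gamma)\,\mathbb E_{\mu_0}[u(s)]. \tag{3}$$

### 3.2 The Actor-Critic Algorithm

Given features $\phi:\mathcal S\to\mathbb R^{d_\omega}$, define the TD error
$$\delta_{y,\omega}(z):=r_y(s,a)+(\gamma\phi(s')-\phi(s))^\top\omega .$$
Iteration $t=0,\dots,T-1$ of EBR's algorithm runs the following steps under $\pi_{\theta_t}$.

1. **Expected return.** Simulate $L$ fresh independent trajectories from $\mu_0$. Let $\hat J_t$ be the average of their values of $(1-\gamma)\sum_{n<T_J}\gamma^nR(s_n,a_n)$.

2. **Critic (direct method).** Run the plain chain for $T_c$ consecutive batches of $M$ transitions. Starting from a fixed $w_0$, set
$$w_{k+1}=w_k+\frac\beta M\sum_{j<M}\delta_{\hat J_t,w_k}(z_{k,j})\,\phi(s_{k,j}),\qquad \omega_t:=w_{T_c}. \tag{4}$$

3. **Actor.** Run the restart chain for $B$ transitions and set
$$\theta_{t+1}=\theta_t+\alpha v_t,\qquad v_t:=\frac1B\sum_{i<B}\delta_{\hat J_t,\omega_t}(z_i)\,\psi_{\theta_t}(s_i,a_i).$$

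Each of the two chains starts where the other stopped. The output is $\theta_{\hat T}$, with $\hat T$ uniform on $\{1,\dots,T\}$. Counting restarts, the expected number of samples is $T((2-\gamma)B+MT_c+LT_J)$.

### 3.3 General Assumptions

**Assumption 1.** For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is $L_\psi$-Lipschitz and has norm at most $1$.

**Assumption 2.** For each $\theta$, the plain chain has a stationary law $\mu_\theta$. There are $\kappa>0$ and $\rho\in(0,1)$ such that, for both chains, every $\theta$ and every initial state, the law of the state after $n$ steps is within $\kappa\rho^n$ of the stationary law in total variation.

**Assumption 3.** We have $\|\phi\|\le1$, and the coordinates of $\phi$ are linearly independent in each $L^2(\mu_\theta)$.

Let $\bar\sigma_\theta$ be the smallest singular value of
$$A_\theta:=\mathbb E_{\mu_\theta}[\phi(s)(\gamma\phi(s')-\phi(s))^\top].$$

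**Assumption 4** (for the actor only). $\tilde\sigma:=\inf_\theta\bar\sigma_\theta>0$.

All four are assumptions of EBR, the last being made in their Appendix A.3. The unit bounds are their normalization, obtained by rescaling $\theta$ and $\phi$.

As in their paper, $C_A$ bounds $\|\phi(s)(\gamma\phi(s')-\phi(s))^\top\|$, and $C_b$ bounds $\|r_y(s,a)\phi(s)\|$ for $|y|\le R_{\max}$. One may take $C_A=2$ and $C_b=R_\lambda$. We also set
$$\tau:=1+\frac{\kappa\rho}{1-\rho}=\frac{1+(\kappa-1)\rho}{1-\rho},\qquad \xi_J:=16\lambda^2R_{\max}^4\Big(\gamma^{2T_J}+\frac1L\Big).$$

## 4 MAIN RESULTS

We state the two theorems with explicit constants. They imply Theorems 1 and 2 of EBR in their explicit forms, which are Theorems 3 and 4 of that paper.

### 4.1 Analysis of the Critic

Fix a policy and drop $\theta$ from the notation. The TD fixed point for the reward $r_y$ is
$$\omega_y^*:=-A^{-1}\mathbb E_\mu[r_y(s,a)\phi(s)],\qquad \|\omega_y^*\|\le C_\omega:=C_b/\bar\sigma .$$
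Let $\chi_A>0$ be any constant such that
$$x^\top Ax\le-\tfrac12\chi_A\|x\|^2\quad\text{for all }x. \tag{5}$$
Lemma 2 shows that $A$ is invertible and that $\chi_A=\bar\sigma^2$ is always a valid choice.

**Theorem 1** (Critic's Bound). *Under Assumptions 2 and 3, let*
$$0<\beta\le\frac{\chi_A}{8C_A^2},\qquad M\ge\frac{384\,\tau C_A^2}{\chi_A^2},\qquad q:=1-\frac{\beta\chi_A}4. \tag{6}$$
*Then, from any initial state of the critic's chain, Steps 1 and 2 give*
$$\mathbb E\|w_{T_c}-\omega_J^*\|^2\le4q^{T_c}\|w_0-\omega_J^*\|^2+\frac{384\,\tau(C_b+C_AC_\omega)^2}{\chi_A^2M}+\frac{2}{\bar\sigma^2}\big(1+2q^{T_c}\big)\xi_J .$$
*For fixed $\beta$ and small $\epsilon$, an error of at most $\epsilon$ is reached with $MT_c+LT_J=\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ samples.*

The three terms come from the initialization, the sampling noise and the estimation of $J$. The conditions on $\beta$ and $M$ in Theorem 3 of EBR imply (6). Each term above is at most its counterpart there, and our $\xi_J$ is at most theirs.

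### 4.2 Analysis of the Actor

Let $\omega^*(\theta)$ be the fixed point $\omega^*_{J_\theta}$ of the policy $\pi_\theta$. Its norm is at most $\tilde C_\omega:=C_b/\tilde\sigma$. Define
$$\xi_{appr}:=\sup_\theta\mathbb E_{d_\theta}\big[(V_\theta^\lambda(s)-\phi(s)^\top\omega^*(\theta))^2\big],\qquad \ell_0:=\frac{2R_\lambda L_\psi}{1-\gamma}.$$

**Theorem 2** (Actor's Bound). *Under Assumptions 1 to 4, let $0<\alpha\le1/\ell$, where $\ell$ is either $\ell_0$ or any Lipschitz constant of $\nabla\eta$. Then*
$$\mathbb E\|\nabla\eta(\theta_{\hat T})\|^2\le\frac{4R_\lambda}{\alpha T}+\frac{48\,\tau(R_\lambda+2\tilde C_\omega)^2}{B}+4\xi_J+\frac{16}T\sum_{t<T}\mathbb E\|\omega_t-\omega^*(\theta_t)\|^2+4\xi_{appr}.$$
*Suppose also that (6) holds with a value of $\chi_A$ valid for all policies, such as $\tilde\sigma^2$. Then, for fixed step-sizes and small $\epsilon$, the bound is made at most $\epsilon+4\xi_{appr}$ with*
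$$T((2-\gamma)B+MT_c+LT_J)=\mathcal O(\epsilon^{-2}\log\epsilon^{-1}).$$

The five terms come from the optimization, the actor's sampling noise, the estimation of $J$, the training of the critic, and the linear approximation.

EBR take $\alpha=1/(8L_\eta)$. Their explicit $L_\eta$ is a sum of nonnegative terms, one of which is $\ell_0/2$. Their step-size is therefore at most $1/(4\ell_0)$, and Theorem 2 covers it without using that $L_\eta$ is a Lipschitz constant. For that step-size, the numerical factors $64,72,18,72,36$ in their Theorem 4 become $32,48,4,16,4$.

## 5 CONCLUSIONS

The finite sample bounds for mean-volatility actor-critic follow from a second-moment bound on Markov averages, a scalar contraction and a one-sided expansion of the objective. In that expansion, both the change of the transformed reward and the curvature of the exponential contribute nonnegative terms, so neither has to be estimated. The argument gives no matching upper expansion, and we do not reprove that $\nabla\eta$ is Lipschitz. It would be interesting to apply it to other risk-averse objectives that are maxima of expected rewards over an auxiliary parameter.

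## References

J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. In *COLT*, 2018.

L. Bisi, L. Sabbioni, E. Vittori, M. Papini, and M. Restelli. Risk-averse trust region optimization for reward-volatility reduction. In *IJCAI*, pages 4583–4589, 2020.

P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 9(2):271–278, 1997.

K. Eldowa, L. Bisi, and M. Restelli. Finite sample analysis of mean-volatility actor-critic for risk-averse reinforcement learning. In *AISTATS*, PMLR 151:10028–10066, 2022.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

D. Ghosh, M. C. Machado, and N. Le Roux. An operator view of policy gradient methods. In *NeurIPS*, 2020.

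J. Kober and J. Peters. Policy search for motor primitives in robotics. In *Advances in Neural Information Processing Systems 21*, pages 849–856, 2009.

N. Le Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.

A. Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476, 2024.

T. Sangadi, Prashanth L. A., and K. Jagannathan. A finite-sample analysis of an actor-critic algorithm for mean-variance optimization in a discounted MDP. *Reinforcement Learning Journal*, 2025.

J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

S. Vaswani, O. Bachem, S. Totaro, R. Müller, S. Garg, M. Geist, M. C. Machado, P. S. Castro, and N. Le Roux. A general class of surrogate functions for stable and efficient reinforcement learning. In *AISTATS*, 2022.

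T. Xie, B. Liu, Y. Xu, M. Ghavamzadeh, Y. Chow, D. Lyu, and D. Yoon. A block coordinate ascent algorithm for mean-variance optimization. In *NeurIPS*, 2018.

T. Xu, Z. Wang, and Y. Liang. Improving sample complexity bounds for (natural) actor-critic algorithms. In *NeurIPS*, pages 4358–4369, 2020.

S. Zhang, B. Liu, and S. Whiteson. Mean-variance policy iteration for risk-averse reinforcement learning. In *AAAI*, pages 10905–10913, 2021.

## A Proofs of the Main Results

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $z_0,z_1,\dots$ be the transitions of either chain from any initial state, and let $\nu$ be its stationary law. If $f$ is vector valued with $\|f\|\le K$, then*
$$\mathbb E\Big\|\frac1n\sum_{i<n}f(z_i)-\mathbb E_\nu f\Big\|^2\le\frac{12\tau K^2}{n}.$$

*Proof.* Put $g=f-\mathbb E_\nu f$, so that $\|g\|\le2K$. Let $m_0=1$ and $m_k=\kappa\rho^k$ for $k\ge1$, so that $\sum_km_k=\tau$.

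For $j>i$, the law of $s_j$ given $(z_i,s_{i+1})$ is within $m_{j-i-1}$ of $\nu$ in total variation. Hence $\|\mathbb E[g(z_j)\mid z_i,s_{i+1}]\|\le2Km_{j-i-1}$, and so $\mathbb E\langle g(z_i),g(z_j)\rangle\le4K^2m_{j-i-1}$. Expanding the square gives
$$\mathbb E\Big\|\sum_{i<n}g(z_i)\Big\|^2\le4K^2n(1+2\tau)\le12\tau K^2n. \qquad\square$$

**Lemma 2.** *The matrix $A$ is invertible, and (5) holds with $\chi_A=\bar\sigma^2$.*

*Proof.* Let $u=\phi^\top x$. Under $\mathbb E_\mu$ the states $s$ and $s'$ have the same law, so
$$-2x^\top Ax=\mathbb E_\mu[(u(s)-\gamma u(s'))^2]+(1-\gamma^2)\,\mathbb E_\mu[u(s)^2].$$
The last term is positive for $x\ne0$, so $A$ is invertible. Since $Ax=\mathbb E_\mu[\phi(s)(\gamma u(s')-u(s))]$ and $\|\phi\|\le1$, the first term is at least $\|Ax\|^2\ge\bar\sigma^2\|x\|^2$. $\square$

### A.2 The Error in the Expected Return

The estimate $\hat J$ is an average of $L$ independent variables in $[-R_{\max},R_{\max}]$, whose common mean is within $\gamma^{T_J}R_{\max}$ of $J$. Adding squared bias and variance, and then using (2), we get
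$$\mathbb E(\hat J-J)^2\le R_{\max}^2\Big(\gamma^{2T_J}+\frac1L\Big),\qquad \mathbb E\|r_{\hat J}-r_J\|_\infty^2\le\xi_J. \tag{7}$$

### A.3 Proof of the Critic's Bound

**Proposition 1.** *Run (4) with a fixed bounded reward $r$ in place of $r_{\hat J}$. Let $\omega^*=-A^{-1}\mathbb E_\mu[r(s,a)\phi(s)]$ and $D\ge\sup\|r(s,a)\phi(s)\|+C_A\|\omega^*\|$. Under (6),*
$$\mathbb E\|w_{T_c}-\omega^*\|^2\le q^{T_c}\|w_0-\omega^*\|^2+\frac{192\,\tau D^2}{\chi_A^2M}.$$

*Proof.* Put $e_k=w_k-\omega^*$, $x_k=(\mathbb E\|e_k\|^2)^{1/2}$ and $p=\sqrt{12\tau/M}$.

Given the past, batch $k$ averages a fixed function of the transition. This function has stationary mean $Ae_k$ and norm at most $D+C_A\|e_k\|$. By Lemma 1,
$$e_{k+1}=(I+\beta A)e_k+\beta\zeta_k,\qquad \mathbb E[\|\zeta_k\|^2\mid\text{past}]\le p^2(D+C_A\|e_k\|)^2 .$$

We have $\chi_A/2\le\|A\|\le C_A$, so (6) gives $\beta\chi_A\le1/2$. By (5) and (6),
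$$\|I+\beta A\|\le\big(1-\beta\chi_A+\beta^2C_A^2\big)^{1/2}\le1-\tfrac7{16}\beta\chi_A,\qquad pC_A\le\frac{\chi_A}{\sqrt{32}}\le\tfrac3{16}\chi_A.$$
The triangle inequality in $L^2$ now yields
$$x_{k+1}\le\big(1-\tfrac7{16}\beta\chi_A\big)x_k+\beta p(D+C_Ax_k)\le qx_k+(1-q)\frac{4pD}{\chi_A}.$$
By convexity of the square, $x_{k+1}^2\le qx_k^2+(1-q)(4pD/\chi_A)^2$. Iterating proves the claim. $\square$

*Proof of Theorem 1.* The formula for $\omega_y^*$ and (7) give
$$G:=\|\omega^*_{\hat J}-\omega_J^*\|\le\frac{\|r_{\hat J}-r_J\|_\infty}{\bar\sigma},\qquad \mathbb EG^2\le\frac{\xi_J}{\bar\sigma^2}.$$
The critic's samples are independent of $\hat J$. Conditionally on $\hat J$, Proposition 1 therefore applies with $r=r_{\hat J}$ and $D=C_b+C_AC_\omega$. Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ twice,
$$\mathbb E\big[\|w_{T_c}-\omega_J^*\|^2\mid\hat J\big]\le 4q^{T_c}\big(\|w_0-\omega_J^*\|^2+G^2\big)+\frac{384\,\tau D^2}{\chi_A^2M}+2G^2 .$$
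Taking expectations gives the bound. It is at most $\epsilon$ for suitable $M,L=\Theta(\epsilon^{-1})$ and $T_c,T_J=\Theta(\log\epsilon^{-1})$. $\square$

### A.4 The One-Sided Inequality

**Lemma 3.** *Under Assumption 1, $\eta$ is differentiable, and for all $\theta$ and $h$,*
$$\nabla\eta(\theta)=\mathbb E_{d_\theta}\big[\big(r_{J_\theta}(s,a)+\gamma V_\theta^\lambda(s')\big)\psi_\theta(s,a)\big], \tag{8}$$
$$\eta(\theta+h)\ge\eta(\theta)+\langle\nabla\eta(\theta),h\rangle-\frac{\ell_0}2\|h\|^2. \tag{9}$$

*Proof.* Fix $\theta$. The log-likelihood ratio of the trajectory up to time $N$, and its gradient at $h=0$, are
$$\Lambda(h)=\sum_{i=0}^N\log\frac{\pi_{\theta+h}(a_i|s_i)}{\pi_\theta(a_i|s_i)},\qquad \Psi=\sum_{i=0}^N\psi_\theta(s_i,a_i).$$
For every fixed bounded $f$,
$$F_{\theta+h}(f)=\mathbb E_\theta\big[f(s_N,a_N)e^{\Lambda(h)}\big],\qquad \nabla F_\theta(f)=\mathbb E_\theta[f(s_N,a_N)\Psi]. \tag{10}$$
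Differentiation under the expectation is allowed: for $\|h\|\le\frac12\log(1/\gamma)$ we have $\|\nabla_he^{\Lambda(h)}\|\le(N+1)\gamma^{-(N+1)/2}$, which is integrable. Taking $f=1$ shows that $\mathbb E_\theta\Psi=0$.

Freeze the reward at $r=r_{J_\theta}$. By (1),
$$\eta(\theta+h)=F_{\theta+h}(r)+\lambda(J_{\theta+h}-J_\theta)^2. \tag{11}$$
The last term is $\mathcal O(\|h\|^2)$, since $J$ is differentiable by (10). Thus $\nabla\eta(\theta)=\mathbb E_\theta[r(s_N,a_N)\Psi]$. Summing over the values of $N$ and exchanging the two sums gives
$$\nabla\eta(\theta)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb E_\theta\Big[\psi_\theta(s_i,a_i)\sum_{n\ge i}\gamma^{n-i}r(s_n,a_n)\Big],$$
which is (8) by the Markov property.

For (9), let $W=r(s_N,a_N)+R_\lambda\in[0,2R_\lambda]$, so that $\mathbb E_\theta[W\Psi]=\nabla\eta(\theta)$. Because the score is Lipschitz,
$$\Lambda(h)\ge\langle\Psi,h\rangle-\tfrac12(N+1)L_\psi\|h\|^2 .$$
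Drop the square in (11), and use $\mathbb E_\theta e^{\Lambda(h)}=1$ and $e^x-1\ge x$:
$$\eta(\theta+h)-\eta(\theta)\ge\mathbb E_\theta\big[W(e^{\Lambda(h)}-1)\big]\ge\mathbb E_\theta[W\Lambda(h)]\ge\langle\nabla\eta(\theta),h\rangle-R_\lambda L_\psi\,\mathbb E[N+1]\,\|h\|^2 .$$
Finally, $\mathbb E[N+1]=1/(1-\gamma)$. $\square$

### A.5 Proof of the Actor's Bound

*Proof of Theorem 2.* **Ascent.** Inequality (9) holds with $\ell$ in place of $\ell_0$. For a Lipschitz constant of $\nabla\eta$, this follows by integrating along a segment. Since $\alpha\ell\le1$, for $g=\nabla\eta(\theta)$ and any $v$,
$$\eta(\theta+\alpha v)-\eta(\theta)\ge\alpha\langle g,v\rangle-\frac\alpha2\|v\|^2=\frac\alpha2\big(\|g\|^2-\|v-g\|^2\big).$$
Apply this at $\theta_t$ with $v=v_t$ for $t<T$, and once more at $\theta_T$ with $v=\nabla\eta(\theta_T)$. The left sides telescope and $|\eta|\le R_\lambda$, so
$$\sum_{t=0}^{T}\|\nabla\eta(\theta_t)\|^2\le\frac{4R_\lambda}\alpha+\sum_{t<T}\|v_t-\nabla\eta(\theta_t)\|^2. \tag{12}$$

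**Gradient error.** Fix $t$. Write $\theta=\theta_t$, $J=J_\theta$, $\omega^*=\omega^*(\theta)$ and $f(z)=\delta_{J,\omega^*}(z)\psi_\theta(s,a)$. Let $\bar f$ be the average of $f$ over the actor's batch. Then
$$v_t-\nabla\eta(\theta)=(v_t-\bar f)+(\bar f-\mathbb E_{d_\theta}f)+(\mathbb E_{d_\theta}f-\nabla\eta(\theta)).$$
We bound the three parts in turn.

(a) Since $\|\phi\|,\|\psi_\theta\|\le1$, on every sample path
$$\|v_t-\bar f\|\le\|r_{\hat J_t}-r_J\|_\infty+2\|\omega_t-\omega^*\|.$$

(b) The function $f$ is determined before the batch is drawn, and $\|f\|\le R_\lambda+2\tilde C_\omega$. Lemma 1, applied conditionally on the past, gives
$$\mathbb E\|\bar f-\mathbb E_{d_\theta}f\|^2\le\frac{12\tau(R_\lambda+2\tilde C_\omega)^2}{B}.$$

(c) The score has mean zero given $s$, as one sees by differentiating $\int\pi_\theta(a|s)\,da=1$. Hence the term $-\phi(s)^\top\omega^*$ of the TD error does not contribute to $\mathbb E_{d_\theta}f$. With $\Delta=\phi^\top\omega^*-V^\lambda_\theta$, we obtain from (8), Jensen's inequality and (3) that
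$$\|\mathbb E_{d_\theta}f-\nabla\eta(\theta)\|^2=\big\|\gamma\,\mathbb E_{d_\theta}[\Delta(s')\psi_\theta(s,a)]\big\|^2\le\gamma^2\,\mathbb E_{d_\theta}[\Delta(s')^2]\le\gamma\,\mathbb E_{d_\theta}[\Delta(s)^2]\le\xi_{appr}.$$

The square of a sum of four numbers is at most four times the sum of their squares. Together with (7), this gives
$$\mathbb E\|v_t-\nabla\eta(\theta_t)\|^2\le4\xi_J+16\,\mathbb E\|\omega_t-\omega^*(\theta_t)\|^2+\frac{48\tau(R_\lambda+2\tilde C_\omega)^2}B+4\xi_{appr}.$$
Taking expectations in (12) and dividing by $T$ proves the bound.

**Sample complexity.** Apply Theorem 1 conditionally on the history before iteration $t$. Its bound is uniform over policies, because $\chi_A$ is common to all of them, $\bar\sigma\ge\tilde\sigma$, $C_\omega\le\tilde C_\omega$ and $\|w_0-\omega^*\|\le\|w_0\|+\tilde C_\omega$. Therefore
$$\mathbb E\|\nabla\eta(\theta_{\hat T})\|^2\le\mathcal O\Big(\frac1T+\frac1B+\frac1M+\frac1L+q^{T_c}+\gamma^{2T_J}\Big)+4\xi_{appr}.$$
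Suitable $T,B,M,L=\Theta(\epsilon^{-1})$ and $T_c,T_J=\Theta(\log\epsilon^{-1})$ make the first term at most $\epsilon$. They use $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ samples. $\square$

## B The Factored Method

EBR also study a critic that runs (4) with the fixed rewards $R$ and $R^2$, obtaining $\omega_t^v$ and $\omega_t^m$. The actor then uses the TD error $r_{\hat J_t}(s,a)+\gamma\hat V(s')-\hat V(s)$, where
$$\hat V=\phi^\top\omega_t-\frac{\lambda\hat J_t^2}{1-\gamma},\qquad \omega_t:=(1+2\lambda\hat J_t)\omega_t^v-\lambda\omega_t^m .$$

For the rewards $R$ and $R^2$ under $\pi_{\theta_t}$, denote the value functions by $V^v,V^m$ and the TD fixed points by $\omega_t^{v*},\omega_t^{m*}$. Let $\tilde C_v,\tilde C_m$ bound the norms of these fixed points over all policies; one may take $R_{\max}/\tilde\sigma$ and $R_{\max}^2/\tilde\sigma$. Define $\xi^v_{appr}$ and $\xi^m_{appr}$ for the two rewards as in Section 4.2, and put $c=1+2\lambda R_{\max}$. The next result implies Theorem 5 of EBR.

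**Theorem 3.** *With the assumptions and the step-size $\alpha$ of Theorem 2, the factored algorithm satisfies*
$$\begin{aligned}\mathbb E\|\nabla\eta(\theta_{\hat T})\|^2\le{}&\frac{4R_\lambda}{\alpha T}+\frac{48\tau(R_\lambda+2c\tilde C_v+2\lambda\tilde C_m)^2}{B}+16\lambda^2(R_{\max}+2\tilde C_v)^2R_{\max}^2\Big(\gamma^{2T_J}+\frac1L\Big)\\&+\frac{32}T\sum_{t<T}\mathbb E\big[c^2\|\omega_t^v-\omega_t^{v*}\|^2+\lambda^2\|\omega_t^m-\omega_t^{m*}\|^2\big]+8c^2\xi^v_{appr}+8\lambda^2\xi^m_{appr}.\end{aligned}$$
*With the critic tuned as in Theorem 2, accuracy $\epsilon$ up to the last two terms is reached with $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ samples.*

*Proof.* Let $\tilde r_y:=r_y+\lambda y^2=(1+2\lambda y)R-\lambda R^2$. The actor's TD error equals
$$\tilde r_{\hat J_t}(s,a)+(\gamma\phi(s')-\phi(s))^\top\omega_t.$$
We follow Section A.5 with $\tilde r$ in place of $r$ and with $\omega^*=(1+2\lambda J)\omega_t^{v*}-\lambda\omega_t^{m*}$. Inequality (12) is unchanged.

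In (a), the bound becomes
$$2\lambda(R_{\max}+2\tilde C_v)|\hat J_t-J|+2\big(c\|\omega_t^v-\omega_t^{v*}\|+\lambda\|\omega_t^m-\omega_t^{m*}\|\big).$$

In (b), we use $|\tilde r_J|\le R_\lambda$ and $\|\omega^*\|\le c\tilde C_v+\lambda\tilde C_m$.

In (c), the reward $\tilde r_J$ and its value function $(1+2\lambda J)V^v-\lambda V^m$ differ from $r_J$ and $V_\theta^\lambda$ by constants. Since the score has mean zero, (8) holds for them too. We may therefore take
$$\Delta=(1+2\lambda J)(\phi^\top\omega_t^{v*}-V^v)-\lambda(\phi^\top\omega_t^{m*}-V^m),$$
whose mean square under $d_\theta$ is at most $2c^2\xi^v_{appr}+2\lambda^2\xi^m_{appr}$.

Combining these bounds with (7) and (12) as before proves the inequality. Proposition 1 bounds each of the two critic errors by $\mathcal O(q^{T_c}+1/M)$, so the parameter choice of Section A.5 gives the sample complexity. $\square$
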